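\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{A short analysis of a randomized algorithm for\\ near-optimal sparse Fourier representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that, for any signal $S$ of any length $N$, a $B$-term Fourier representation $R$ with $\|S-R\|^2\le(1+\epsilon)\|S-R_{opt}\|^2$ can be found with probability exceeding $1-\delta$ in time and space $poly(B,\log N,1/\epsilon,\log(1/\delta))$. This is the theorem of Gilbert, Guha, Indyk, Muthukrishnan and Strauss in the form stated by Zou, Gilbert, Strauss and Daubechies, where the cost does not depend on the dynamic range of $S$. The proof has two lemmas, and each rests on a second moment computation. It uses no kernel estimates, spectral permutations, norm estimates or tests of candidate frequencies. The same argument works in every dimension.
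\end{abstract}

\section{Introduction}

A discrete signal of length $N$ is a function $S:\Z_N\to\mathbb{C}$. With $\chi_\omega(t)=e^{2\pi i\omega t/N}$ and $\hat S(\omega)=\frac1N\sum_t S(t)\overline{\chi_\omega(t)}$, it has the expansion $S=\sum_\omega\hat S(\omega)\chi_\omega$. The $B$ terms of largest modulus form its best $B$-term approximation $R_{opt}$. The Fast Fourier Transform finds $R_{opt}$ after reading all of $S$. When $B\ll N$, one would like to do almost as well from a few samples.

Gilbert, Guha, Indyk, Muthukrishnan and Strauss \cite{GGIMS} showed that this is possible: they come within a factor $1+\epsilon$ of the optimal squared error in time polynomial in $B$, $\log N$, $1/\epsilon$ and $\log M$, where $M$ is a precision parameter. Zou, Gilbert, Strauss and Daubechies \cite[Theorem 3.1]{ZGSD} state the result for arbitrary $S$ and $N$, with no $M$ in the cost. They analyze coefficient estimation, norm estimation, isolation and group testing in seven lemmas, and refer to \cite{GGIMS} for the theorem itself.

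Later work is faster or easier to follow, under various restrictions. The algorithm of \cite{GMS} is linear in $B$ and retains the dependence on $M$; see also the tutorial \cite{GST}. The algorithm of \cite{HIKP} uses flat window filters, takes $N$ to be a power of two, and has an additive error proportional to $\|S\|$. The binary search of \cite{AGS}, which is simplified in \cite{GLS}, finds large coefficients for every $N$, but its cost depends on $\|S\|_\infty$. Closest to the present paper is the work of Cheraghchi and Lyu \cite{CL}. They remove the dependence on the dynamic range by refitting a growing set of frequencies by least squares, and they use nearly the optimal number of samples. Their side lengths are powers of a fixed integer, and their factor $1+\epsilon$ requires either a given estimate of $\|S-R_{opt}\|$ or an additive error. They locate frequencies by a tree search with multiscale tests, analyzed with a supermartingale.

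We prove the theorem as it is stated in \cite{ZGSD}, keeping the greedy outer loop and replacing its subroutines. Two observations make the proof short.
\begin{enumerate}
\item Replace a signal $F(x)$ by $F(x)+zF(x+r)$, with a random shift $r$ and a random phase $z$. With probability at least $1/3$, the energy of a given mode is at least \emph{tripled}. Conditionally on this event, the expected energy of every other mode is exactly \emph{doubled}, whatever $N$ is. Logarithmically many repetitions therefore isolate a significant mode with inverse polynomial probability.
\item A wrong frequency does no harm to a least squares fit. We can thus keep every frequency that is proposed, and we never need to know whether an isolation has succeeded.
\end{enumerate}

The first observation adapts Rackoff's proof of the Goldreich--Levin theorem \cite{GL} (see \cite[\S3.1.1]{GLS}), in which one guesses a character of $\Z_2^n$ at a few random points and averages over their subset sums. What we add is that on $\Z_N$ a random guess within $60^\circ$ is enough, because its error is independent of the point. Products of two-tap filters, chosen adaptively, also appear in \cite{KVZ}. The other ingredients are known. Reading a frequency from phases at the shifts $1,2,4,\ldots$ is Kitaev's phase estimation \cite{Kitaev}; compare \cite{CLW}. Least squares on random samples is studied in \cite{CDL} and is combined with greedy pursuit in \cite{KR,CL}. The median argument is the usual one, as in \cite{ZGSD}, and the final truncation is a variant of the pruning step of \cite{NT}.

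The polynomial that we obtain has high degree. The abstract of \cite{ZGSD} quotes the time $poly(B)\log N\log(1/\delta)\epsilon^{-2}\log M$ for the implementation described there. That figure is not part of their theorem, and we do not claim it.

\medskip
\textbf{A Motivating Example.} Let $B=3$ and $S=\chi_0+\chi_1+\lambda\chi_2$, with $\lambda>0$ tiny. The third mode becomes visible only when the first two coefficients are known to within about $\lambda$. If they are estimated by sample averages, each large mode disturbs the estimate of the other, and the number of refinements grows like $\log(1/\lambda)$. If they are fitted together by least squares, the error is proportional to $\lambda$ at once. This is why $M$ will not appear.

\medskip
\textbf{Notation and Terminology.} The energy of $F$ is $\|F\|^2=\frac1N\sum_t|F(t)|^2=\sum_\omega|\hat F(\omega)|^2$; the normalization does not affect the theorem. For a set $\Omega$ of frequencies, $P_\Omega F=\sum_{\omega\in\Omega}\hat F(\omega)\chi_\omega$. We write $|v|$ for the Euclidean norm of a vector and $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm of a matrix. The symbol $\log$ means $\log_2$, and ties are broken arbitrarily.

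We charge one unit for a sample of $S$, for a random integer of size $O(N)$, and for an exact elementary operation (arithmetic, comparison, rounding, $e^{ix}$, $\arg$). Exact arithmetic is implicit in the theorem, which demands $R=S$ when $S$ has only $B$ terms. We do not study round-off.

\medskip
\textbf{Organization.} Section \ref{sec:setup} states the theorem and the algorithm. Sections \ref{sec:est} and \ref{sec:loc} treat the two subroutines, and Section \ref{sec:proof} completes the proof. Section \ref{sec:dim} covers higher dimensions.

\section{Theoretical Analysis of the Algorithm}

\subsection{Set-up}\label{sec:setup}

\begin{theorem}\label{thm:main}
There is a randomized algorithm which, given $1\le B<N$, $\epsilon>0$, $0<\delta<1$ and access to the samples of an arbitrary signal $S$ of length $N$, returns a representation $R$ with at most $B$ terms such that
\[
\|S-R\|^2\le(1+\epsilon)\|S-R_{opt}\|^2
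\]
with probability exceeding $1-\delta$. On every run, it uses $poly(B,\log N,1/\epsilon,\log(1/\delta))$ time and space. The positions that it samples do not depend on $S$.
\end{theorem}

We may assume $\epsilon\le1$. Put $\gamma=\epsilon/7$, $\eta=\gamma/(4B)$ and $n=\lceil\log N\rceil$. Let $k$ be the least integer with
\begin{equation}\label{eq:k}
(3/2)^k\ge 8(n+2)/\eta,
\end{equation}
and put $L=\lceil4\cdot3^k\ln(2B/\delta)\rceil$ and $T=BL$. Each call to a subroutine uses fresh randomness.

\begin{algorithm}\label{alg:total}{\sc Total Scheme}\\
Input: signal $S$ and parameters $B,\epsilon,\delta$.
\begin{enumerate}
\item Start with $\Omega=\emptyset$.
\item In each of $T$ rounds, compute $A=\textsc{Estimate}(S,\Omega)$ and add the frequency $\textsc{Locate}(S-A)$ to $\Omega$.
\item Compute $A=\textsc{Estimate}(S,\Omega)$ once more. Return the sum $R$ of its $B$ largest terms (all of them, if there are fewer).
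\end{enumerate}
\end{algorithm}

\subsection{Estimate Fourier Coefficients}\label{sec:est}

The first subroutine takes the median of several least squares fits. Let $m=\lceil128T^2/\gamma^2\rceil$, and let $K$ be the least odd integer with $K\ge2\log(2/\delta)$.

\begin{algorithm}\label{alg:est}{\sc Estimate}\\
Input: signal $S$ and a set $\Omega$ of at most $T$ frequencies.
\begin{enumerate}
\item Draw $t_1,\ldots,t_m\in\Z_N$ independently and uniformly, and write $\langle f,g\rangle_m=\frac1m\sum_j f(t_j)\overline{g(t_j)}$.
\item Solve the following system for $(a_\xi)_{\xi\in\Omega}$, taking $a=0$ if it is singular:
\[
\sum_{\xi\in\Omega}\langle\chi_\xi,\chi_\omega\rangle_m\,a_\xi=\langle S,\chi_\omega\rangle_m\qquad(\omega\in\Omega).
\]
\item Carry out steps 1 and 2 independently $K$ times. Let $a^*_\xi$ be the median of the values of $a_\xi$, taken separately in the real and imaginary parts. Return $A=\sum_{\xi\in\Omega}a^*_\xi\chi_\xi$.
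\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:est}
With probability at least $1-\delta/2$, we have $\|A-P_\Omega S\|\le\gamma\|S-P_\Omega S\|$.
\end{lemma}

\begin{proof}
Put $\rho=S-P_\Omega S$. In one trial, the errors $c_\xi=a_\xi-\hat S(\xi)$ of a solution satisfy $\Gamma c=b$, where $\Gamma_{\omega\xi}=\langle\chi_\xi,\chi_\omega\rangle_m$ and $b_\omega=\langle\rho,\chi_\omega\rangle_m$. By orthogonality, each entry of $\Gamma-I$ and of $b$ is an average of $m$ independent variables of mean zero. These variables have variance at most $1$ and $\|\rho\|^2$, respectively. Hence
\[
\E\|\Gamma-I\|_{HS}^2\le T^2/m,\qquad \E|b|^2\le T\|\rho\|^2/m .
\]
Call the trial good if $\|\Gamma-I\|_{HS}\le1/2$ and $|b|^2\le\gamma^2\|\rho\|^2/(8T)$. By Markov's inequality, it is bad with probability at most $1/32+1/16<1/8$. (If $\rho=0$, then $b=0$.) In a good trial $\Gamma$ is invertible and $|c|\le|b|+|c|/2$, so
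\[
|c|^2\le\gamma^2\|\rho\|^2/(2T).
\]
The probability that at least half of the trials are bad is at most $2^K8^{-K/2}\le\delta/2$. Otherwise each of the at most $2T$ real medians has squared error at most $\gamma^2\|\rho\|^2/(2T)$. Summing these errors proves the lemma.
\end{proof}

\subsection{Isolate and Locate a Significant Frequency}\label{sec:loc}

The second subroutine applies $k$ random two-tap filters, and then reads off a frequency as if the result were a single mode.

\begin{algorithm}\label{alg:loc}{\sc Locate}\\
Input: signal $F$.
\begin{enumerate}
\item Draw $t,r_1,\ldots,r_k\in\Z_N$ and $(3N)$-th roots of unity $z_1,\ldots,z_k$, all independently and uniformly. Define
\[
G(x)=\sum_{J\subseteq\{1,\ldots,k\}}\Big(\prod_{j\in J}z_j\Big)\,F\Big(x+\sum_{j\in J}r_j\Big).
\]
\item Evaluate $G(t+h)$ at the $n+2$ shifts $h=0,1,2,4,\ldots,2^n$. If one of the values vanishes, return $0$. Otherwise put $\theta_l=\frac1{2\pi}\arg\big(G(t+2^l)/G(t)\big)$ for $0\le l\le n$.
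\item Put $x_0=\theta_0$. For $l=1,\ldots,n$, let $x_l$ be the element of $\theta_l+\Z$ nearest to $2x_{l-1}$. Return the integer nearest to $Nx_n/2^n$, modulo $N$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:loc}
If $|\hat F(\omega)|^2>\eta\|F\|^2$, then Algorithm \ref{alg:loc} returns $\omega$ with probability at least $3^{-k}/2$.
\end{lemma}

\begin{proof}
Put $u_j=z_j\chi_\omega(r_j)$. Whatever the values of $t,r_1,\ldots,r_k$, the $u_j$ are independent uniform $(3N)$-th roots of unity. They are therefore independent of $t,r_1,\ldots,r_k$. For every frequency $\xi$,
\begin{equation}\label{eq:mult}
\hat G(\xi)=\hat F(\xi)\prod_{j=1}^k\big(1+z_j\chi_\xi(r_j)\big)=\hat F(\xi)\prod_{j=1}^k\big(1+u_j\chi_{\xi-\omega}(r_j)\big).
\end{equation}
The inequality $|1+u|^2\ge3$ holds on a closed third of the unit circle, so with probability at least $3^{-k}$ it holds for all the $u_j$. Fix such values $u_1,\ldots,u_k$. We show that the conditional probability of success is at least $1/2$.

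Write $G=a\chi_\omega+\rho$ with $a=\hat F(\omega)\prod_j(1+u_j)$. Then $|a|^2>3^k\eta\|F\|^2$. For $\xi\ne\omega$, the variable $\chi_{\xi-\omega}(r_j)$ has mean zero, so $\E|1+u_j\chi_{\xi-\omega}(r_j)|^2=2$. Since $t,r_1,\ldots,r_k$ are independent and uniform, (\ref{eq:mult}) and (\ref{eq:k}) give, for every $h$,
\[
\E|\rho(t+h)|^2=\E\|\rho\|^2=2^k\sum_{\xi\ne\omega}|\hat F(\xi)|^2\le\frac{|a|^2}{8(n+2)} .
\]
By Markov's inequality, with probability at least $1/2$ we have $|\rho(t+h)|<|a|/2$ at all $n+2$ shifts. In that case each $G(t+h)$ is nonzero, and its argument differs from that of $a\chi_\omega(t+h)$ by less than $\pi/6$. Thus $\theta_l$ differs from $2^l\omega/N$, modulo $1$, by less than $1/6$.

Represent $\omega$ by the integer for which $|x_0-\omega/N|<1/6$. We claim that $|x_l-2^l\omega/N|<1/6$ for all $l$. If this holds for $l-1$, then the element of $\theta_l+\Z$ within $1/6$ of $2^l\omega/N$ is at distance less than $1/6+1/3=1/2$ from $2x_{l-1}$, so it is $x_l$. At $l=n$ we obtain $|Nx_n/2^n-\omega|<1/6$, and the output is $\omega$.
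\end{proof}

\subsection{Analysis of the Total Scheme}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $H$ be a set of $B$ frequencies with $R_{opt}=P_HS$, and put $E=\|S-R_{opt}\|^2$. We follow the quantity
\[
D=\|S-P_{\Omega\cap H}S\|^2=E+\sum_{\omega\in H\setminus\Omega}|\hat S(\omega)|^2 .
\]
It never increases as $\Omega$ grows, and $\|S-P_\Omega S\|^2\le D$. Call $\Omega$ \emph{complete} if $D\le(1+\gamma)E$.

\smallskip
\emph{The set $\Omega$ becomes complete.} Condition on everything before a given round, and suppose that $\Omega$ is not complete. Then $D-E>\gamma D/(1+\gamma)\ge\gamma D/2$, so some $\omega\in H\setminus\Omega$ has $|\hat S(\omega)|^2>\gamma D/(2B)=2\eta D$. By Lemma \ref{lem:est}, with probability at least $1/2$ the residual $F=S-A$ satisfies
\[
\|F\|^2=\|S-P_\Omega S\|^2+\|A-P_\Omega S\|^2\le2D .
\]
Since $\omega\notin\Omega$, we have $\hat F(\omega)=\hat S(\omega)$, and Lemma \ref{lem:loc} applies. The round therefore adds $\omega$ to $\Omega$ with probability at least $p=3^{-k}/4$.

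Call a round successful if it starts with $\Omega$ complete or adds a new element of $H$. Whatever the past, a round is successful with probability at least $p$. Divide the rounds into $B$ blocks of length $L$. The probability that some block has no successful round is at most $B(1-p)^L<\delta/2$. If every block has one, then the final $\Omega$ either contains a complete set or contains $H$. In both cases it is complete.

\smallskip
\emph{The output is near-optimal.} By Lemma \ref{lem:est}, applied to step 3, with probability exceeding $1-\delta$ the final $\Omega$ is complete and $\|A-P_\Omega S\|\le\gamma\sqrt D$. Put $S'=A+(S-P_\Omega S)$, so that $\|S-S'\|\le\gamma\sqrt D$. Since $P_\Omega S'=A$, the output $R$ is a best approximation to $S'$ by at most $B$ modes from $\Omega$. One competitor is $P_{\Omega\cap H}S$. Hence
\[
\|S-R\|\le\|S'-R\|+\gamma\sqrt D\le\|S'-P_{\Omega\cap H}S\|+\gamma\sqrt D\le(1+2\gamma)\sqrt D .
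\]
As $\gamma\le1/7$, it follows that $\|S-R\|^2\le(1+2\gamma)^2(1+\gamma)E\le(1+7\gamma)E=(1+\epsilon)E$.

\smallskip
\emph{The cost is polynomial.} The minimality of $k$ gives $3^k\le(3/2)^{3k}\le(12(n+2)/\eta)^3$, so
\[
T=O\big(B^4\epsilon^{-3}\log^3N\,\log(2B/\delta)\big).
\]
A call to {\sc Estimate} costs $O(KmT^2)$. A call to {\sc Locate} evaluates $S-A$ at $(n+2)2^k\le T$ points, at cost $O(T)$ each. The total time, and hence the space, is $O(T^5\epsilon^{-2}\log(2/\delta))$. Neither subroutine uses $S$ or $\Omega$ to choose its sample positions.
\end{proof}

\subsection{Extension to Higher Dimensions}\label{sec:dim}

Theorem \ref{thm:main} also holds for signals on $\Z_{N_1}\times\cdots\times\Z_{N_d}$, with arbitrary $N_s\ge2$ and $N=N_1\cdots N_d$. The modes are now $\chi_\omega(t)=\exp(2\pi i\sum_s\omega_st_s/N_s)$. They are still orthonormal characters whose values are $N$-th roots of unity, so only steps 2 and 3 of Algorithm \ref{alg:loc} have to change.

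Keep a single $G$ and a single $t$. For each coordinate $s$, with unit vector $e_s$, carry out these two steps with $N_s$ in place of $N$ and with the shifts $2^le_s$, $0\le l\le\lceil\log N_s\rceil$. Including $h=0$, there are at most $1+3\log N$ shifts in all, and we use this number in place of $n+2$ in (\ref{eq:k}). The proof of Lemma \ref{lem:loc} then recovers all the coordinates $\omega_s$ on the same event. The cost of handling a point or a frequency grows by a factor $O(d)$, and $d\le\log N$.

\section{Conclusion}

The existence of a sublinear algorithm for near-optimal $B$-term Fourier representations follows from orthogonality, Markov's inequality and independent repetition. The argument needs no assumption on the length, the dimension or the dynamic range of the signal. Its brevity comes from accepting a small probability of success in each round and keeping all the failures in $\Omega$. This also accounts for the high degree of the polynomial, and the algorithms of \cite{GMS,HIKP,CL} are far more efficient where they apply.

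\end{document}
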